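# Counting the Boolean Functions of High Threshold Order

Claude

*Autonomous unpublished manuscript*

## Abstract

The threshold order of a Boolean function is the least degree of a polynomial surface separating its positive examples from its negative ones. Almost every Boolean function of $n$ variables is known to have threshold order $\lfloor n/2\rfloor$ or $\lceil n/2\rceil$, but the published bounds on the proportion of exceptions differ by a factor of order $n$ in the exponent. We determine this proportion asymptotically. More generally, we show that, uniformly for $\lceil n/2\rceil<k\le n$, the proportion of functions having threshold order $k$ is asymptotic to
$$2^{n-k+1}\,S(n+1,k+1)\,2^{-2^k},$$
where $S$ denotes a Stirling number of the second kind, and we find the next three terms of the expansion. Almost every such function coincides with a parity function on exactly one affine cube of dimension $k$, and its order drops if any one value on that cube is changed. For odd $n$, we also lower the bound $1/2$ on the proportion of functions of order at most $\lfloor n/2\rfloor$ by an explicit term of the same kind.

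## 1 Introduction

A real polynomial $p$ *represents* a function $f:\{0,1\}^n\to\{-1,1\}$ if $f(x)p(x)>0$ for every $x$. The surface $p=0$ then has the positive examples of $f$ on one side and the negative examples on the other. The least degree of such a polynomial is the *threshold order*, or threshold degree, of $f$. The functions of order at most 1 are the linear threshold functions, while parity has order $n$. How the $2^{2^n}$ Boolean functions are distributed between these extremes is a basic question about classification by polynomial surfaces.

Wang and Williams [19] conjectured that almost all functions have order $n/2$ when $n$ is even, and that the orders $(n\pm1)/2$ each account for about half when $n$ is odd. A related conjecture was made in [5]. Anthony [1, Theorem 4] proved that almost all functions have order at least $\lfloor n/2\rfloor$, as did Alon independently (see [18]). The same theorem shows that, for odd $n$, at most half have order at most $\lfloor n/2\rfloor$. O'Donnell and Servedio [16] obtained an upper bound of $n/2+O(\sqrt{n\log n})$ for almost all functions. The logarithm of the number of functions of at most a given order is estimated in [6, 3].

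The closest work to ours is the recent paper of Anthony [2]. It shows that the proportion $\varepsilon_n$ of functions whose order is neither $\lfloor n/2\rfloor$ nor $\lceil n/2\rceil$ satisfies, for large $n$ and a constant $c>0$,
$$2\cdot 2^{-2^{\lceil n/2\rceil+1}}\le\varepsilon_n\le\exp\left(-c\,2^{n/2}/n\right),$$
and it draws attention to the gap between the exponents.

We close this gap and obtain an asymptotic formula,
$$\varepsilon_n\sim 2^{\lfloor n/2\rfloor}\,S\left(n+1,\lceil n/2\rceil+2\right)\,2^{-2^{\lceil n/2\rceil+1}}.$$
This follows from our main result, Theorem 11, which gives a four-term expansion for the proportion of functions of each order above $\lceil n/2\rceil$. Theorem 14 then sharpens the bound of one half for odd $n$.

High threshold order is caused by linear dependencies among the values that low-degree polynomials take at the vertices. In Section 3 we classify the dependencies whose support is less than $3/2$ times the minimum size, and in Section 4 we show that all the others together have a negligible effect. As in [6, 2], we compare real dependencies with words of a Reed–Muller code. That comparison alone cannot give an asymptotic formula, since a binary dependency need not be a real one. The steps that return from the binary field to the reals, Proposition 3 and Lemma 8, are the main new ingredients.

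## 2 Definitions and Notation

Write $N=2^n$, and let $P_m$ be the space of functions on $\{0,1\}^n$ given by real polynomials of degree at most $m$, with $P_{-1}=\{0\}$. We write $\operatorname{ord}f$ for the threshold order of $f$. As in [1], $T(n,m)$ is the set of functions of order at most $m$, and $\sigma(n,m)$ is the proportion of functions of order exactly $m$. In probabilities, $f$ is chosen uniformly from all Boolean functions. Asymptotic statements refer to $n\to\infty$ and are uniform in the other parameters.

Put $y_0=1$ and $y_i=1-2x_i$ for $1\le i\le n$, and let $\chi=y_1\cdots y_n$ be the parity function. Given $0\le k\le n$, we always write $K=2^k$. A *dependency* is a member of
$$D_k=\Big\{\psi:\{0,1\}^n\to\mathbf R\ :\ \sum_x\psi(x)p(x)=0\text{ for all }p\in P_{k-1}\Big\}.$$
The products of distinct members of $\{y_1,\dots,y_n\}$ form an orthogonal basis for the functions on $\{0,1\}^n$, so $D_k=\chi P_{n-k}$. Multiplication by a member of $P_1$ maps $D_k$ into $D_{k-1}$.

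The *nullity* $\nu(X)$ of $X\subseteq\{0,1\}^n$ is the dimension of the space of dependencies supported in $X$. A *circuit* is a minimal set of positive nullity. A circuit $U$ is the support of a dependency $\psi_U$, unique up to a scalar, which we take to have coprime integer values. The dependencies supported in $X$ are spanned by the $\psi_U$ with $U\subseteq X$. We call a circuit *small* if it has fewer than $3K/2$ points, and *large* otherwise.

We say that $f$ *conforms* to $U$ if $f\psi_U$ has constant sign on $U$. This has probability $2\cdot2^{-|U|}$. It forces $\operatorname{ord}f\ge k$, because $\sum_x\psi_U(x)p(x)\ne0$ for every $p$ representing $f$.

A *word* is a function $c:\mathbf F_2^n\to\mathbf F_2$ orthogonal, over $\mathbf F_2$, to all polynomials of degree less than $k$. The words form the Reed–Muller code $B_k$ of length $N$ and order $n-k$. We identify a word with its support, whose size is its *weight*. Let $\nu_2(X)$ be the dimension of the space of words contained in $X$. An integer-valued dependency reduces modulo 2 to a word. Also, reduction modulo 2 cannot increase the rank of an integer matrix, so
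$$\nu(X)\le\nu_2(X).$$

Finally, partition $\{0,1,\dots,n\}$ into $k+1$ blocks, and prescribe the relative signs of the $y_i$ within each block. The set $Q$ of points satisfying these conditions is called a *$k$-cube*. It is a $k$-dimensional affine subspace of $\mathbf F_2^n$, and it determines the partition and the signs. The number of $k$-cubes is therefore
$$M(n,k)=2^{n-k}S(n+1,k+1),$$
where $S(a,b)$ counts the partitions of an $a$-set into $b$ blocks. We put $M(n,n+1)=0$. For example, the twelve 2-cubes in $\{0,1\}^3$ are the six faces and the six diagonal rectangles. For a non-empty set $A$, the blocks of the smallest cube containing $A$ are the classes of the relation "$y_iy_j$ is constant on $A$".

Choose one of the $y_i$ from each block of a $k$-cube $Q$, and call them $z_0=y_0,z_1,\dots,z_k$. The coordinates $z_1,\dots,z_k$ identify $Q$ with $\{-1,1\}^k$, and $P_m$ restricts to the polynomials of degree at most $m$ in these coordinates. The *parity of $Q$*, defined up to sign, is the function $\chi_Q$ equal to $z_1\cdots z_k$ on $Q$ and zero elsewhere. The members of $D_k$ supported in a $k$-cube $Q$ are thus the multiples of $\chi_Q$. Those supported in a $(k+1)$-cube $Q$ are the functions
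$$\chi_Q\cdot(b_0z_0+b_1z_1+\dots+b_{k+1}z_{k+1}).\tag{1}$$

## 3 Small Circuits

In this section we list all the small circuits. We start from the corresponding binary result, which combines the description of minimum-weight Reed–Muller words with the weight gap of Kasami and Tokura [11]; see [14, Chapters 13 and 15].

**Lemma 1** *Every non-zero word has weight at least $K$. A non-zero word of weight less than $3K/2$ is a $k$-dimensional affine subspace of $\mathbf F_2^n$.* □

**Lemma 2** *(a) Every circuit has at least $K$ points.*

*(b) The union of two distinct non-zero words has at least $3K/2$ points. So does every set of nullity at least 2, and in particular the union of two distinct circuits.*

*(c) A set $X$ contains at most $N^{\nu(X)}$ circuits.*

**Proof:** For distinct non-zero words $a,c$ we have $2|a\cup c|=|a|+|c|+|a+c|\ge3K$. Parts (a) and (b) now follow from Lemma 1 and $\nu\le\nu_2$. For (c), work in the space of dependencies supported in $X$. The line spanned by $\psi_U$ is defined there by the equations $\psi(x)=0$ for $x\in X\setminus U$, and hence by some $\nu(X)-1$ of them. □

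Part (a) is the bound of Frankl and Pach [8] for null designs. Integer-valued dependencies are also studied under the name of trades, and the smallest ones are well understood; see [9]. The size of a trade is measured with multiplicities. We need a result in terms of the support alone, with no restriction on the values.

**Proposition 3** *If a non-zero $\psi\in D_k$ has support $U$ with $|U|<3K/2$, then $U$ lies in a cube of dimension at most $k+1$.*

**Proof:** We use induction on $k$, the case $k=0$ being trivial. By Lemma 2, $\nu(U)=1$, so $U$ is a circuit and we may assume $\psi=\psi_U$. By Lemma 1, the set $A\subseteq U$ on which $\psi$ is odd is a $k$-dimensional affine subspace. Parametrise it affinely by $u\in\mathbf F_2^k$. On $A$ we then have
$$y_i=\pm(-1)^{\langle a_i,u\rangle}\qquad(0\le i\le n)$$
for certain $a_i\in\mathbf F_2^k$. The set $\Lambda=\{a_0,\dots,a_n\}$ contains $a_0=0$ and spans $\mathbf F_2^k$. Hence $|\Lambda|=k+1+e$ for some $e\ge0$, and the smallest cube $Q$ containing $A$ has dimension $k+e$.

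If $y_i\pm y_j$ vanishes on $A$, then $(y_i\pm y_j)\psi\in D_{k-1}$ is supported in $U\setminus A$. This set has fewer than $2^{k-1}$ points, so the product is zero by Lemma 2(a). Thus $U\subseteq Q$, and it remains to prove that $e\le1$.

For $k\le2$ this follows from $|\Lambda|\le2^k\le k+2$.

Let $k=3$. Select one index $i$ for each member of $\Lambda$, and let $h(x)$ be the column vector of the selected $y_i(x)$. As $\psi$ is orthogonal to all quadratics,
$$\sum_{x\in A}\psi(x)h(x)h(x)^T=-\sum_{x\in U\setminus A}\psi(x)h(x)h(x)^T.$$
The right side has rank at most $|U\setminus A|\le3$. On $A$ the selected $y_i$ are, up to sign, distinct characters, and so they are linearly independent. The left side is therefore the matrix of a non-degenerate symmetric bilinear form on $\mathbf R^8$, restricted to a subspace of dimension $|\Lambda|$. The radical of this restriction has dimension at most $8-|\Lambda|$. Hence $2|\Lambda|-8\le3$, which gives $|\Lambda|\le5$ and $e\le1$.

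Now let $k\ge4$. We claim that

$(*)$ if $v$ is the sum of two distinct members of $\Lambda$, then at least $e$ unordered pairs in $\Lambda$ have sum $v$.

Let $v=a_i+a_j$. The supports of $(y_i+y_j)\psi$ and $(y_i-y_j)\psi$ partition $U$, and each contains one of the two halves of $A$ on which $\langle v,u\rangle$ is constant. The smaller support has fewer than $\frac32\,2^{k-1}$ points. By induction, the corresponding half of $A$ lies in a cube of dimension at most $k$. On that half, $y_sy_t$ is constant precisely when $a_s+a_t\in\{0,v\}$. So $\Lambda$ meets at most $k+1$ cosets of $\{0,v\}$, and must contain at least $e$ of them entirely. This proves $(*)$.

Take distinct non-zero $v,v'\in\Lambda$; since $0\in\Lambda$, $(*)$ applies to both. A coset of $\{0,v,v',v+v'\}$ containing $s\ge1$ members of $\Lambda$ contains at most $\frac43(s-1)$ pairs of them with sum $v$ or $v'$. At least $k-1$ cosets meet $\Lambda$, because its image in the quotient contains zero and spans a space of dimension $k-2$. Therefore
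$$2e\le\tfrac43\big(|\Lambda|-(k-1)\big)=\tfrac43(e+2),$$
and so $e\le4$.

The subsets of $\Lambda$ with even size and sum zero form a binary vector space of dimension $|\Lambda|-(k+1)=e$. By $(*)$, each pair in $\Lambda$ lies in at least $e-1$ four-element members of this space. Counting pairs gives
$$6(2^e-1)\ge(e-1)\binom{k+1+e}{2}.$$
For $e=2,3,4$ the left side is $18,42,90$, while the right side is at least $21,56,108$, respectively. Hence $e\le1$. □

**Corollary 4** *The small circuits are the $M(n,k)$ cubes of dimension $k$ and, for each $j\in\{2,3,4\}$, a further*
$$2^{2j-1}\binom{k+2}{2j}M(n,k+1)$$
*circuits. For $j=2,3,4$ these have $5K/4$, $11K/8$ and $93K/64$ points, respectively.*

**Proof:** By Lemma 2(b), small circuits correspond bijectively to non-zero dependencies with fewer than $3K/2$ points in their support, taken up to scalars. By Proposition 3, it remains to decide when the non-zero linear form in (1) vanishes on more than a quarter of $Q$. The proportion of zeros is unchanged if $z_0$ is also allowed to range over $\{-1,1\}$.

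If two non-zero coefficients have different absolute values, their signed sum takes four distinct values, and the proportion is at most $1/4$. So the non-zero coefficients have equal absolute value, and their number is even, say $2j$. The proportion of zeros is then $\binom{2j}{j}4^{-j}$, a decreasing sequence which begins
$$\frac12,\quad\frac38,\quad\frac5{16},\quad\frac{35}{128},\quad\frac{63}{256}.$$
It exceeds $1/4$ exactly when $j\le4$. For $j=1$ the support is a $k$-cube. For $j=2,3,4$ it has the stated size, and it determines $Q$, since two distinct $(k+1)$-cubes share at most $K$ points. Each $Q$ carries $2^{2j-1}\binom{k+2}{2j}$ such forms up to scalars. □

The same four linear forms lead the conjectured expansion of Arratia and DeSalvo [4] for the singularity probability of a random sign matrix.

Let $Z$ denote the number of small circuits. Corollary 4 gives $Z=2^{O(n\log n)}$.

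## 4 Large Circuits

Throughout this section $n$ is large and $\lceil n/2\rceil<k\le n$, so that $K>\sqrt N$. We show that a random subset of $\{0,1\}^n$ is very unlikely to contain a large circuit.

For $i=0,1,2$, let $X_i$ contain each vertex independently with probability $1/2+i/n$. Couple these sets so that $X_{i-1}$ is obtained from $X_i$ by independent deletions. The deletion probability is at least $1/n$, so a given set of $w$ points of $X_i$ survives in $X_{i-1}$ with probability at most $e^{-w/n}$. Comparing nearby densities, and treating light and heavy words separately, are familiar devices in the study of erasure decoding; see [17, 2, 10].

We need the following result, which builds on the work of Kudekar *et al.* [13].

**Lemma 5** *With probability tending to 1, $X_2$ contains no non-zero word.* □

The codes $B_k$ decrease with $k$, so only $k=\lceil n/2\rceil+1$ is at issue. That code has rate $R=1/2-g$ with $g=\Theta(n^{-1/2})$. In [2, Section 5] the conclusion is proved at the higher density $1/2+g/4$. It also follows from the theorem of Hassani, Kudekar, Mondelli and Urbanke [10, Theorem 3.1(ii)], which gives it at density $1-R-N^{-1/3}$ for Reed–Muller codes whose rates $R$ stay in a compact subinterval of $(0,1)$.

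Let $W(w)$ be the number of words of weight at most $w$, including zero. The next estimate uses the method of Kaufman, Lovett and Porat [12]. We give the proof in the form we need.

**Lemma 6** *Suppose $k\le0.9n$. Then $\log_2W(w)=o(w)$ uniformly for $K\le w\le N^{0.97}$, and*
$$\log_2W(2n^3K)\le K^{0.1}.$$

**Proof:** Let $K\le w\le N^{0.97}$ and $\ell=\lceil\log_2w\rceil+2$, so that $\ell\le0.98n$. For a word $c$ of weight at most $w$ and a linear map $L:\mathbf F_2^n\to\mathbf F_2^\ell$, put
$$c_L(u)=\sum_{x:\,Lx=u}c(x).$$
Composition with $L$ does not increase degree. So $c_L$ is orthogonal to the polynomials of degree less than $k$ on $\mathbf F_2^\ell$, and lies in a fixed space of dimension $d=\sum_{i\ge k}\binom\ell i$.

Fix $x$ and choose $L$ uniformly. Then $c_L(Lx)=c(x)$ unless some point of $c$ other than $x$ has the same image as $x$, and this has probability at most $w2^{-\ell}\le1/4$. For $6n$ independent maps, Hoeffding's inequality shows that a strict majority give the correct value at $x$, except with probability at most $e^{-3n/4}<1/N$. Hence some list of $6n$ pairs $(L,c_L)$ determines $c$ at every point by majority vote. It follows that
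$$\log_2W(w)\le6n(n^2+d).$$

As $k-\ell/2\ge n/100$, Hoeffding's inequality also gives $d\le2^\ell e^{-n/5000}\le8we^{-n/5000}$. This proves the first assertion. For $w=2n^3K$ we have $\ell-k\le3\log_2n+4$, so $d\le(n+1)^{3\log_2n+4}$. This proves the second. □

**Lemma 7** *Suppose $k\le0.9n$. The probability that $X_0$ contains a circuit with more than $n^3K$ points is at most $2^{-2K}$.*

**Proof:** Adding or removing a point changes $\nu_2$ by at most 1. By the bounded differences inequality [15], $\nu_2(X_2)$ deviates from its mean by $t$ or more, in a given direction, with probability at most $e^{-2t^2/N}$. Lemma 5 therefore forces the mean to be at most $\sqrt N$, and so
$$\Pr\left(\nu_2(X_2)>N^{0.96}\right)\le\exp(-N^{0.92}).$$
Since $K\le N^{0.9}$, the probability that $X_1$ contains a word of weight greater than $N^{0.97}$ is at most
$$\exp(-N^{0.92})+2^{N^{0.96}}\exp(-N^{0.97}/n)=o(2^{-2K}).$$
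By Lemma 6, the probability that $X_1$ contains a word of weight between $3K$ and $N^{0.97}$ is at most
$$\sum_{3K\le w\le N^{0.97}}W(w)\left(\frac12+\frac1n\right)^w\le N\,2^{-(3-o(1))K}=o(2^{-2K}).$$

A binary code of dimension $t$ projects onto some $t$ coordinates, so it has a word of weight at least $t$. Thus, except with probability $o(2^{-2K})$, we have $\nu(X_1)\le\nu_2(X_1)<3K$. In that case $X_1$ contains at most $N^{3K}$ circuits, by Lemma 2(c). The probability that one with more than $n^3K$ points survives in $X_0$ is then at most $N^{3K}e^{-n^2K}=o(2^{-2K})$. □

The remaining large circuits must be counted. Lemma 6 does not do this directly, as many real dependencies could have the same reduction modulo 2. We shall distinguish them by their reductions modulo higher powers of 2.

Write $W=W(2n^3K)$. Call a set $X$ *crowded* if there are distinct non-zero words $a,c$, each of weight at most $2n^3K$, such that
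$$|(a\cup c)\setminus X|\le\sqrt K.$$
Any superset of a crowded set is crowded.

**Lemma 8** *The number of circuits which have at most $n^3K$ points and are not crowded is at most $W^{1+n^3\sqrt K}$.*

**Proof:** For such a circuit $U$, the reduction of $\psi_U$ modulo 2 is a non-zero word $a\subseteq U$, for which there are at most $W$ choices. Fix $a$ and a point $x^*\in a$. For each of the circuits giving this word, put $\phi_U=\psi_U/\psi_U(x^*)$. The values of $\phi_U$ are rationals with odd denominators, so they can be reduced modulo any power of 2.

Form a rooted tree whose nodes at level $j\ge1$ are the classes of the $\phi_U$ modulo $2^j$, ordered by refinement. There is one node at level 1. Stop at a level at which all the $\phi_U$ are distinguished, so that the leaves correspond to the circuits.

Suppose that $\phi_U$ and $\phi_{U'}$ agree modulo $2^j$ but not modulo $2^{j+1}$. Then
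$$c=2^{-j}(\phi_U-\phi_{U'})\bmod2$$
is a non-zero word contained in $U\cup U'$, and so has weight at most $2n^3K$. Since $\phi_U$ and $c$ determine $\phi_{U'}$ modulo $2^{j+1}$, every node has at most $W$ children.

Moreover $c(x^*)=0$, so $c\ne a$. As $U'$ contains $a$ and is not crowded, $|c\setminus U'|>\sqrt K$. At each point of $c\setminus U'$ we have $\phi_{U'}=0$, and hence $\phi_U$ has 2-adic valuation exactly $j$ there.

Thus, whenever the path to $U$ passes through a node at level $j$ with more than one child, more than $\sqrt K$ entries of $\phi_U$ have valuation $j$. There are at most $n^3K$ non-zero entries in all, so the path has at most $n^3\sqrt K$ such nodes. The tree therefore has at most $W^{n^3\sqrt K}$ leaves. □

From now on, put
$$\eta=2^{-3K/2+K^{2/3}}.$$

**Proposition 9** *For all sufficiently large $n$ and all $k$ with $\lceil n/2\rceil<k\le n$, the probability that $X_0$ contains a large circuit is at most $\eta$.*

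**Proof:** If $k>0.9n$, the entropy bound on binomial sums gives $\dim D_k=\sum_{i\le n-k}\binom ni\le N^{0.47}$. By Lemma 2(c) there are at most $2^{nN^{0.47}}\le2^{K^{2/3}}$ circuits, and the union bound suffices.

Let $k\le0.9n$. Sum over the two words and the set of missing points in the definition of a crowded set. By Lemma 2(b),
$$\Pr(X_0\text{ is crowded})\le W^2(N+1)^{\sqrt K}\,2^{-3K/2+\sqrt K}.$$
If $X_0$ is not crowded, neither is any circuit in it. By Lemmas 7 and 8, the required probability is at most
$$2^{-2K}+2^{-3K/2}\left(W^2(2N+2)^{\sqrt K}+W^{1+n^3\sqrt K}\right).$$
Since $W\le2^{K^{0.1}}$ and $K>2^{n/2}$, this is at most $\eta$ for large $n$. □

## 5 The Distribution of Threshold Order

We now pass from random sets to random functions, using three classical facts.

**Lemma 10** *(a) For $1\le k\le n$, we have $|T(n,k-1)|=\sum_{X\subseteq\{0,1\}^n}(-1)^{\nu(X)}$.*

*(b) A $d$-dimensional subspace of $\mathbf R^t$ meets at most $2\sum_{i<d}\binom{t-1}{i}$ open orthants.*

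*(c) A subspace $V$ of $\mathbf R^t$ misses a given open orthant if and only if the closure of that orthant contains a non-zero vector of $V^\perp$.* □

Part (a) is the formula of Winder [20] and Zaslavsky [21] for the number of regions of a central arrangement, applied to the hyperplanes $p(x)=0$ in $P_{k-1}$. Its use in the present problem comes from [2, Lemma 2]. Part (b) is the function-counting theorem [7], and (c) is Gordan's theorem of the alternative.

Define
$$F(n,k)=2M(n,k)\,2^{-K}+M(n,k+1)\left[16\binom{k+2}{4}2^{-5K/4}+64\binom{k+2}{6}2^{-11K/8}+256\binom{k+2}{8}2^{-93K/64}\right].$$
By Corollary 4, this is the sum of $2\cdot2^{-|U|}$ over all small circuits $U$.

**Theorem 11** *Uniformly for $\lceil n/2\rceil<k\le n$, with $K=2^k$,*
$$\sigma(n,k)=F(n,k)+O\left(2^{-3K/2+K^{2/3}}\right),$$
*and the same formula holds for $\Pr(\operatorname{ord}f\ge k)$. In particular,*
$$\sigma(n,k)=\left(1+O(2^{-K/5})\right)2^{n-k+1}S(n+1,k+1)\,2^{-K}.$$

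**Proof:** The set $X_0$ is uniformly distributed over all subsets of $\{0,1\}^n$, so Lemma 10(a) gives
$$\Pr(\operatorname{ord}f\ge k)=1-\mathbf E(-1)^{\nu(X_0)}=2\Pr(\nu(X_0)\text{ is odd}).$$
Let $Y$ be the number of small circuits in $X_0$, so that $2\,\mathbf EY=F(n,k)$. Let $G$ be the event that $X_0$ contains a large circuit. If $G$ fails and $Y\le1$, then $\nu(X_0)=Y$. In all cases, therefore,
$$\left|\mathbf 1_{\{\nu(X_0)\text{ odd}\}}-Y\right|\le\mathbf 1_G+Y(Y-1).$$
Proposition 9 gives $\Pr(G)\le\eta$, and Lemma 2(b) gives $\mathbf E\,Y(Y-1)\le Z^22^{-3K/2}\le\eta$. Hence
$$\left|\Pr(\operatorname{ord}f\ge k)-F(n,k)\right|\le4\eta.$$

For $k<n$, the same estimate with $k+1$ in place of $k$ shows that $\Pr(\operatorname{ord}f\ge k+1)\le2^{-2K+O(n\log n)}=O(\eta)$. For $k=n$ this probability is zero. Subtracting gives the formula for $\sigma(n,k)$. The last assertion follows because the terms of $F(n,k)$ after the first sum to at most $2Z\,2^{-5K/4}$. □

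We can now give the exact rate at which threshold order concentrates on the central values.

**Corollary 12** *Let $k=\lceil n/2\rceil+1$. The proportion of Boolean functions whose threshold order is neither $\lfloor n/2\rfloor$ nor $\lceil n/2\rceil$ is $F(n,k)+O(\eta)$. In particular, for even $n$,*
$$1-\sigma(n,n/2)\sim2^{n/2}\,S\left(n+1,\frac n2+2\right)2^{-2^{n/2+1}}.$$

**Proof:** As in [1, Theorem 4], Lemma 10(b) and Hoeffding's inequality give $\Pr(\operatorname{ord}f<\lfloor n/2\rfloor)\le\exp(-cN/n)$ for a constant $c>0$. This is $o(\eta)$, since $K\le3\sqrt N$. Now apply Theorem 11. □

The count also identifies the typical function of high order.

**Corollary 13** *Let $\lceil n/2\rceil<k\le n$. All but a proportion $O(2^{-K/5})$ of the functions $f$ of threshold order $k$ have both of the following properties.*

*(i) There is exactly one $k$-cube $Q$ on which $f$ equals $\chi_Q$ or $-\chi_Q$.*

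*(ii) Changing the value of $f$ at any one point of $Q$ gives a function of order less than $k$.*

**Proof:** Let $Y'$ count the small circuits to which $f$ conforms. Then $\mathbf EY'=F(n,k)$ and $\mathbf E\,Y'(Y'-1)\le4Z^22^{-3K/2}$, so $\Pr(Y'=1)=F(n,k)+O(\eta)$. Since $Y'=1$ implies $\operatorname{ord}f\ge k$, Theorem 11 gives
$$\Pr(\operatorname{ord}f\ge k\text{ and }Y'\ne1)=O(\eta).\tag{2}$$
The probability that $f$ conforms to a small circuit other than a $k$-cube is at most $2Z\,2^{-5K/4}$. These two bounds cover the failure of (i).

For (ii), fix a $k$-cube $Q$ and $x\in Q$, and let $f'$ be $f$ with its value at $x$ changed. The function $f'$ is also uniformly distributed. Suppose that $f$ conforms to $Q$ and $\operatorname{ord}f'\ge k$. Then $f'$ does not conform to $Q$, so either $f'$ lies in the event (2) or it conforms to another small circuit. By Lemma 2(b), this situation has probability at most $O(\eta)+4Z\,2^{-3K/2}=O(\eta)$.

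There are at most $ZN$ pairs $(Q,x)$, so all the exceptions together have probability $O(2^{-6K/5})$. Dividing by $\sigma(n,k)\ge2^{-K}$ completes the proof. □

For odd $n$, the functions of order $(n+1)/2$ are not rare, and Theorem 11 does not apply to them. Parity cubes nevertheless give an improvement of the second assertion of [1, Theorem 4]. The proof uses the duality between strong and weak representation from [5]. Let $\Phi$ be the standard normal distribution function, so that $1-\Phi(\sqrt2)=0.0786\ldots$.

**Theorem 14** *For odd $n$, with $k=(n+1)/2$ and $K=2^k$,*
$$\frac{|T(n,\lfloor n/2\rfloor)|}{2^{2^n}}\le\frac12-\left(1-\Phi(\sqrt2)-o(1)\right)2^{k}\,S(n+1,k+1)\,2^{-K}.$$

**Proof:** Write $s$ for the left side, and put $V=P_{k-1}$ and $M=M(n,k)$. Then $\dim V=N/2$ and $V^\perp=D_k=\chi V$. Call $f$ *weak* if $fp\ge0$ everywhere for some non-zero $p\in V$. By Lemma 10(c), $\operatorname{ord}f\ge k$ if and only if $\chi f$ is weak. So the weak functions have proportion $1-s$, and they include all functions of order less than $k$. It follows that
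$$\mathcal B=\{f: f\text{ and }\chi f\text{ are both weak}\}$$
has proportion $1-2s$. Let $\mathcal E$ be the set of weak functions which conform to some $k$-cube. Both $\mathcal E$ and $\chi\mathcal E$ are contained in $\mathcal B$.

Fix a $k$-cube $Q$. The members of $V$ vanishing on $Q$ form a space $V_Q$ of dimension $N/2-K+1$. Regard it as a space of functions on the other $N-K$ vertices, where its orthogonal complement has dimension $N/2-1$. If this complement misses the open orthant determined by $f$ outside $Q$, then $f$ is weak, by Lemma 10(c). By Lemma 10(b), whatever the values of $f$ on $Q$, the conditional probability that $f$ is weak is therefore at least
$$\beta=\Pr\left(\operatorname{Bin}(N-K-1,\tfrac12)\ge N/2-1\right).$$
As $K=\sqrt{2N}$, the central limit theorem gives $\beta\to1-\Phi(\sqrt2)$. Bonferroni's inequality and Lemma 2(b) now show that
$$\Pr(\mathcal E)\ge2\beta M2^{-K}-4M^22^{-3K/2}.$$

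The functions $f$ and $\chi f$ cannot conform to the same cube $Q$. If they did, $\chi$ would be constant on $Q$, and $\chi_Q=\pm\chi\chi_Q$ would lie in both $V^\perp$ and $V$. Hence $\Pr(\mathcal E\cap\chi\mathcal E)\le4M^22^{-3K/2}$, and
$$1-2s\ge\Pr(\mathcal E\cup\chi\mathcal E)\ge4\beta M2^{-K}-12M^22^{-3K/2}.$$
Since $M2^{-K/2}\to0$ and $2M=2^kS(n+1,k+1)$, the result follows. □

## 6 Conclusions and Further Work

For every threshold order above $\lceil n/2\rceil$, we have found an asymptotic formula for the number of Boolean functions of that order, together with three correction terms. This determines the proportion of exceptions to the concentration result of [1, 2], and shows that almost every exception is caused by a single parity cube.

Theorem 14 is only an upper bound, and we have not proved a matching lower bound. We conjecture that it holds with equality. Our method does not reach this case, because at $k=(n+1)/2$ the density $1/2$ is already critical and Lemma 5 fails.

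It would also be interesting to continue the expansion in Theorem 11. This would require a classification of the circuits with between $3K/2$ and $2K$ points, a real counterpart of the full theorem of Kasami and Tokura. From $3K/2$ points onwards, overlapping circuits would have to be taken into account as well.
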